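# Strategyproof Lotteries for Risk-Averse Agents: Tight Fairness Bounds for Two Additive Agents and a Best of Both Worlds Mechanism for Restricted Additive Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategyproofness in expectation makes truthful reporting optimal for risk-neutral agents. We ask what remains achievable when it must be optimal for every risk-averse agent. Our mechanisms allocate all items, use no money, and elicit only item values. For two agents with general additive valuations over $m$ items, we show that randomization then brings no gain in two standard measures of ex-post fairness. Envy-freeness up to $k$ goods, or $k$ chores, is achievable if and only if $m\le 4k$, and the best maximin share ratio for $m\ge4$ goods is $1/\lfloor m/2\rfloor$. These bounds hold under arbitrarily slight risk aversion, whereas risk neutrality permits envy-freeness up to one item for every $m$. For restricted additive chores the answer is different. The mechanism of Sun and Chen is manipulable by risk-averse agents, but we give a mechanism for any number of agents that is not, and that keeps all of its guarantees. We obtain a similar mechanism for two agents with M-restricted mixed items.

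**Key words:** fair division; mechanism design; strategyproofness; randomization; risk aversion

## 1 Introduction

Fair allocation of indivisible items is difficult when preferences are private. For two agents with additive valuations and five goods, no deterministic strategyproof mechanism that allocates all goods is envy-free up to one item (EF1) (Amanatidis et al., 2017). For chores, Sun and Chen (2024) show that deterministic strategyproofness conflicts with Pareto optimality (PO) and equitability up to one item (EQ1), even for binary costs.

Lotteries offer a way out. Sun and Chen consider restricted additive chores, where each chore costs an agent either nothing or a public amount. Their mechanism $\mathsf{RandChore}$ is strategyproof in expectation, and it is fair and efficient both before and after the lottery is drawn. Bu and Tao (2025) similarly recover EF1 for two agents with additive goods.

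The incentive proofs of these mechanisms use only the probability with which each agent gets each item. Ex-post fairness is obtained by correlating the items, and the correlation depends on the reports. An agent may therefore be able to reduce her risk by lying, at no loss in expected value. Under $\mathsf{RandChore}$, one false entry can turn an even gamble between costs 3 and 5 into a sure cost of 4. This raises our first question:

> Can the guarantees of $\mathsf{RandChore}$ be achieved by a mechanism that is truthful for every risk-averse agent?

Such a mechanism cannot be a lottery over deterministic strategyproof mechanisms, by Sun and Chen's impossibility result. If it exists, truthfulness under risk aversion leaves real room for randomization, which suggests a second question:

> Under risk aversion, does randomization still overcome the deterministic impossibilities for general additive valuations?

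### 1.1 Main results

We call a mechanism *strategyproof under risk aversion* (SPRA) if truthful reporting maximizes the expectation of every nondecreasing concave function of the agent's value. As in the works above, mechanisms allocate all items and ask only for item values.

In Section 3, we answer the second question negatively for two agents. An SPRA mechanism that is ex-post envy-free up to $k$ items exists if and only if $m\le4k$, for goods and for chores. For $m\ge 4$ goods, the best ex-post maximin share (MMS) ratio is $1/\lfloor m/2\rfloor$. Deterministic mechanisms attain both bounds. The lower bounds need truthfulness for only $2^m$ exponential utility functions, which may be arbitrarily close to linear. The proof writes the probability of a fixed allocation as a polynomial in the reports, and shows that no monomial involves both agents' reports on the same item.

In Section 4, we answer the first question positively. Our mechanism $\mathsf{BlockChore}$ is SPRA for any number of agents with restricted additive chores, and has every guarantee of $\mathsf{RandChore}$. Concavity is the exact limit: for any continuous utility function that is not concave on the nonpositive reals, truthfulness, ex-post PO and ex-post EQ1 are incompatible in some two-agent instance (Theorem 3.6). Section 5 gives an SPRA mechanism with best of both worlds guarantees for two agents with M-restricted mixed items.

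### 1.2 Other related works

Amanatidis et al. (2017) characterize deterministic strategyproof mechanisms for two additive agents. They deduce the five-item impossibility for EF1 and the tight MMS ratio $1/\lfloor m/2\rfloor$. Li et al. (2025) transfer the characterization to chores by exchanging bundles. Our lower bounds extend the EF1 and MMS results to a larger class of mechanisms, and do not use the characterization.

Much more is possible under risk neutrality. For two agents, one can guarantee ex-post EF1 (Bu and Tao, 2025) or $2/3$ of the MMS (Babaioff et al., 2026). Ma et al. (2026) obtain a constant MMS ratio for any number of agents. Theorem 3.1 shows that none of these guarantees can be made SPRA.

With money, mechanisms that are truthful in expectation can be made truthful for risk-averse agents without changing the allocation rule (Dughmi and Peres, 2012). Without money, Mossel and Tamuz (2010) observe that truthful agents face little risk in their mechanism, and suggest that this may appeal to risk-averse agents. Babaioff and Grofman (2026) study variance minimization as a fairness criterion. The "risk-averse" and "risk-avoiding" truthfulness of Bu et al. (2023) and Hartman et al. (2025) are different notions. They weaken strategyproofness by using an agent's uncertainty about the other reports.

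Several of our tools have earlier sources. Lemmas 3.2 and 3.3 are in the spirit of Gibbard's (1977) analysis of randomized voting through adjacent preference swaps; see also Ehlers et al. (2020) on deriving ordinality from incentive constraints. Lemma 3.4 ends with the multilinear case of the Combinatorial Nullstellensatz (Alon, 1999). Cutting a sorted list into blocks is a standard rounding device (e.g., Budish et al., 2013). Our block lottery coincides with the Balanced Like rule of Aleksandrov et al. (2015), run on a sorted list with every agent bidding on every item. What we add is its incentive property, Lemma 4.3.

### 1.3 Organization of the paper

Section 2 gives the definitions and Section 3 the impossibility results. Sections 4 and 5 present the mechanisms for chores and for mixed items, and Section 6 concludes. Proofs omitted from the main text are in the appendix.

## 2 Preliminaries

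A set $E$ of $m$ items is allocated to agents $N=\{1,\dots,n\}$. Agent $i$ has a private additive valuation $v_i$ from a public type set $V_i$. An allocation $\mathbf A=(A_1,\dots,A_n)$ is a partition of $E$. We use the following domains.

- *Additive goods:* $v_i(e)\in(0,1)$ for all $e$. *Additive chores:* $v_i(e)\in(-1,0)$ for all $e$. Impossibility on these domains implies impossibility on any larger domain.
- *$r$-restricted additive chores:* each chore has $r$ public negative inherent values, and $v_i(e)$ is one of them or $0$. For $r=1$ we say *restricted additive* and write $v_i(e)\in\{-c(e),0\}$.
- *M-restricted additive items:* $v_i(e)\in\{-c(e),0,v(e)\}$, where $c(e),v(e)>0$ are public.

### 2.1 Fractional and randomized allocations

A randomized allocation is a lottery over allocations. It implements the fractional allocation given by its marginal probabilities. It has a property *ex-ante* if this fractional allocation has it, and *ex-post* if every allocation in its support has it. A mechanism $\mathcal M$ maps each reported profile to a randomized allocation. It has a property if its output always has that property with respect to the reports.

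### 2.2 Strategyproofness

An agent with utility function $\varphi:\mathbb R\to\mathbb R$ evaluates a lottery by $\mathbb E[\varphi(v_i(A_i))]$.

**Definition 2.1.** A mechanism $\mathcal M$ is *strategyproof for $\varphi$* if, for all $i$, all $v_i,\hat v_i\in V_i$ and all $\hat v_{-i}\in V_{-i}$,
$$\mathbb E_{\mathbf A\sim\mathcal M(v_i,\hat v_{-i})}[\varphi(v_i(A_i))]\ \ge\ \mathbb E_{\mathbf A\sim\mathcal M(\hat v_i,\hat v_{-i})}[\varphi(v_i(A_i))].$$
It is *strategyproof in expectation* (SPIE) if this holds for $\varphi(t)=t$, and *SPRA* if it holds for all nondecreasing concave $\varphi$. For a set $\Gamma$ of positive numbers, it is *$\Gamma$-SP* if this holds for $\varphi_\gamma(t)=-e^{-\gamma t}$ for every $\gamma\in\Gamma$.

The number $\gamma$ is the coefficient of absolute risk aversion, and risk neutrality is the limit $\gamma\to0$. Deterministic strategyproof mechanisms are SPRA, and SPRA mechanisms are SPIE and $\Gamma$-SP for every $\Gamma$. A mechanism is *group-strategyproof in expectation* (GSPIE) if no joint misreport raises one member's expected value without lowering another's.

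### 2.3 Efficiency and fairness

**Definition 2.2.** An allocation is *EF$k$* if for all $i,j$ there is a set $Z$ of at most $k$ items with $v_i(A_i\setminus Z)\ge v_i(A_j\setminus Z)$. It is *EQ$k$* if the same holds with $v_j(A_j\setminus Z)$ on the right. For $k=0$ we write EF and EQ.

**Definition 2.3.** An allocation is *PROP* if $v_i(A_i)\ge v_i(E)/n$ for all $i$. It is *PROP1* if each agent can reach this bound by adding or removing at most one item. For two agents and goods, it is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for both agents, where $\mu_i=\max_{X\subseteq E}\min\{v_i(X),v_i(E\setminus X)\}$.

**Definition 2.4.** An allocation is *PO* if no other allocation is better for some agent and worse for none. It is *UWM* if it maximizes $\sum_iv_i(A_i)$, and *EWM* if it maximizes $\min_iv_i(A_i)$. For chores, it is a *2-approximation of EWM* if its largest cost is at most twice the smallest achievable largest cost.

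Ex-ante efficiency is measured against fractional allocations, and ex-post efficiency against deterministic ones.

## 3 Impossibility results of randomized mechanisms

The main result of this section is the following.

**Theorem 3.1.** *Let $n=2$, and let $\Gamma$ be any set of at least $2^m$ positive numbers.*

1. *For additive goods or additive chores and an integer $k\ge1$, a $\Gamma$-SP and ex-post EF$k$ mechanism exists if and only if $m\le4k$.*
2. *For $m\ge4$ additive goods, a $\Gamma$-SP and ex-post $\alpha$-MMS mechanism exists if and only if $\alpha\le1/\lfloor m/2\rfloor$.*

*Whenever such a mechanism exists, a deterministic strategyproof one does. Hence both statements also hold with SPRA in place of $\Gamma$-SP.*

An SPRA mechanism on this domain need not be a lottery over deterministic strategyproof mechanisms. For example, take four goods, discard the split into two pairs that is most unequal according to agent 1's report, and give her a uniformly random pair from the other two splits. Every report gives her the same mean, and the truthful report gives the least spread, so the mechanism is SPRA. A risk-seeking agent would lie, which could not help her in a lottery over strategyproof mechanisms.

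Before proving Theorem 3.1, we present three lemmas. Fix a $\Gamma$-SP mechanism for two agents and additive goods, and assume without loss of generality that $|\Gamma|=2^m$. Let $p(X\mid v,w)$ be the probability that agent 1 receives exactly the bundle $X$ when the agents report $v$ and $w$. Agent 2 then receives $E\setminus X$.

A *swap* is an unordered pair $s=\{P,Q\}$ of disjoint nonempty sets of items, and we put $D_s=P\cup Q$. Its *wall* is the hyperplane $\{x:x(P)=x(Q)\}$. Distinct swaps have distinct walls. Distinct bundles $X,Y$ have the same value under $x\in(0,1)^m$ exactly when $\{X\setminus Y,Y\setminus X\}$ is a swap whose wall contains $x$.

The walls cut $(0,1)^m$ into open convex *chambers*. Two distinct chambers are *adjacent via $s$* if their closures share a point of $(0,1)^m$ that lies on the wall of $s$ and on no other wall. Any two chambers are joined by a sequence of adjacent chambers that crosses only walls separating the two. To find one, follow a segment between them that avoids all pairwise intersections of walls.

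A bundle $X$ *admits* $s$ if $X\cap D_s\in\{P,Q\}$. A function $\delta:2^E\to\mathbb R$ is *$s$-odd* if it vanishes on the bundles that do not admit $s$, and satisfies $\delta(X\triangle D_s)=-\delta(X)$ on those that do. The $s$-odd functions form a vector space.

**Lemma 3.2.** *Fix the report of one agent. As a function of the other agent's report, $p$ is constant on each chamber. The difference between its values on two chambers adjacent via $s$ is $s$-odd.*

**Proof.** We vary agent 1's report. The argument for agent 2 is the same, because two bundles tie exactly when their complements do. For $\delta:2^E\to\mathbb R$, put
$$L_\gamma(\delta,x)=\sum_{X\subseteq E}\delta(X)\,\varphi_\gamma(x(X)).$$
A sum $\sum_{j=1}^q a_je^{-\gamma t_j}$ with distinct $t_j$ and not all $a_j$ zero has at most $q-1$ real zeros in $\gamma$, by Rolle's theorem and induction. Therefore:

$(\ast)$ If $L_\gamma(\delta,x)=0$ for all $\gamma\in\Gamma$, then $\delta$ sums to zero over each class of bundles of equal $x$-value.

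For $\delta=p(\cdot\mid v,w)-p(\cdot\mid v',w)$, the incentive constraints of types $v$ and $v'$ give
$$L_\gamma(\delta,v)\ \ge\ 0\ \ge\ L_\gamma(\delta,v')\qquad(\gamma\in\Gamma).\tag{1}$$

Let $v$ lie in a chamber. All classes are then singletons, so by $(\ast)$ the map $\delta\mapsto\max_\gamma|L_\gamma(\delta,v)|$ is a norm. It is therefore at least $\kappa\|\delta\|_1$ for some $\kappa>0$ independent of $v'$. By (1),
$$\kappa\|\delta\|_1\le\max_\gamma\big(L_\gamma(\delta,v)-L_\gamma(\delta,v')\big)\le\|\delta\|_1\max_{\gamma,X}\big|\varphi_\gamma(v(X))-\varphi_\gamma(v'(X))\big|.$$
For $v'$ close to $v$ the last maximum is below $\kappa$, so $\delta=0$. Thus $p$ is locally constant, and hence constant, on each chamber.

Now let $v,v'$ lie in chambers adjacent via $s$, and let $x$ be the shared boundary point. Let $v$ and $v'$ tend to $x$ within their chambers. The function $\delta$ does not change, so (1) gives $L_\gamma(\delta,x)=0$ for all $\gamma\in\Gamma$. The classes at $x$ are the pairs $\{X,X\triangle D_s\}$ with $X$ admitting $s$, and singletons. By $(\ast)$, $\delta$ is $s$-odd. $\square$

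We may now write $p(\cdot\mid F,G)$ for chambers $F$ and $G$. The next lemma says that when the two agents cross the walls of distinct overlapping swaps, their effects simply add.

**Lemma 3.3.** *Let $F,F'$ be adjacent via $s$, let $G,G'$ be adjacent via $s'$, and suppose $D_s\cap D_{s'}\neq\emptyset$. Put*
$$\delta=p(\cdot\mid F',G')-p(\cdot\mid F,G')-p(\cdot\mid F',G)+p(\cdot\mid F,G).$$
*If $\delta(X)\ne0$, then $s=s'$ and $X$ admits $s$.*

**Proof.** By Lemma 3.2, $\delta$ is both $s$-odd and $s'$-odd. So $X$ admits both swaps, and $\delta(X\triangle D_s)\neq0$. Hence $X\triangle D_s$ also admits $s'$.

The sets $X\cap D_{s'}$ and $(X\triangle D_s)\cap D_{s'}$ are distinct, since $D_s$ meets $D_{s'}$. They are therefore the two sides of $s'$, which forces $D_{s'}\subseteq D_s$. By symmetry, $D_s=D_{s'}$. Both swaps then equal $\{X\cap D_s,\,D_s\setminus X\}$. $\square$

For each item $e$, fix a low, a middle and a high value $0<\ell_e<u_e<h_e<1$, so that these $3m$ numbers are linearly independent over $\mathbb Q$. Every valuation that gives each item one of its three values then lies in a chamber. Let $u=(u_e)_{e\in E}$, and let $(A,B)$ be an allocation with $p(A\mid u,u)>0$. For $S,T\subseteq E$, define
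$$v^S(e)=\begin{cases}\ell_e&e\in S\cap A,\\ h_e&e\in S\cap B,\\ u_e&e\notin S,\end{cases}\qquad\qquad w^T(e)=\begin{cases}h_e&e\in T\cap A,\\ \ell_e&e\in T\cap B,\\ u_e&e\notin T.\end{cases}$$
Each change makes $(A,B)$ less attractive to the agent whose valuation changes. Nevertheless, this allocation survives at some profile where every item has been changed for at least one agent.

**Lemma 3.4.** *There are $S,T$ with $S\cup T=E$ and $p(A\mid v^S,w^T)>0$.*

**Proof.** Put $f(S,T)=p(A\mid v^S,w^T)$, and write $S+e$ for $S\cup\{e\}$. We first show that, for $e\notin S\cup T$,
$$f(S+e,T+e)-f(S,T+e)-f(S+e,T)+f(S,T)=0.\tag{2}$$

Join the chambers of $v^S$ and $v^{S+e}$ by a sequence of adjacent chambers that crosses only separating walls. Do the same for $w^T$ and $w^{T+e}$. In each case the two valuations differ only on $e$, so every swap crossed involves $e$. The left side of (2) telescopes into a sum of terms $\delta(A)$ as in Lemma 3.3, one for each pair of steps.

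Suppose some term is nonzero. By Lemma 3.3, a single swap $\{P,Q\}$ admitted by $A$ separates both $v^S$ from $v^{S+e}$ and $w^T$ from $w^{T+e}$. Name its sides so that $P\subseteq A$ and $Q\subseteq B$, and let $g(x)=x(P)-x(Q)$. By construction,
$$g(v^{S+e})\le g(v^S)\le g(u)\le g(w^T)\le g(w^{T+e}).$$
The first separation requires $g(v^S)>0$ and the second requires $g(w^T)<0$. This is a contradiction, so (2) holds.

Write $f$ as a multilinear polynomial in the indicator variables $\sigma_e$ of $S$ and $\tau_e$ of $T$. It is nonzero, because $f(\emptyset,\emptyset)>0$. By (2), none of its monomials contains both $\sigma_e$ and $\tau_e$. Take a monomial $\prod_{e\in I}\sigma_e\prod_{e\in J}\tau_e$ of maximum degree among those with nonzero coefficient. Then $I\cap J=\emptyset$.

Set every variable outside this monomial to $1$. By maximality, the coefficient of the monomial is unchanged. The resulting multilinear polynomial is thus nonzero, and so it is nonzero at some 0/1 point. This point gives sets $S\supseteq E\setminus I$ and $T\supseteq E\setminus J$ with $f(S,T)\ne0$. Since $I\cap J=\emptyset$, we have $S\cup T=E$. $\square$

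**Proof of Theorem 3.1.** We begin with goods. For a sufficiently small $\varepsilon>0$, choose the values above with
$$\ell_e\in(0,\varepsilon^2),\qquad u_e\in(\varepsilon,\varepsilon+\varepsilon^2),\qquad h_e\in(1/2,1).$$
Take $S,T$ from Lemma 3.4. At the profile $(v^S,w^T)$, each agent values her own bundle at less than $2m\varepsilon$, and each item of the other bundle at more than $\varepsilon$. Moreover,
$$A\setminus S\subseteq A\cap T,\qquad B\setminus T\subseteq B\cap S,\qquad v^S(A)\le|A\setminus S|\,\varepsilon+m\varepsilon^2.\tag{3}$$
The construction is symmetric in the agents, so assume $|B|\ge m/2$.

*Envy lower bound.* Suppose the mechanism is ex-post EF$k$ and $m>4k$, so that $|B|\ge2k+1$. If $|A\cap T|>k$, then $A$ retains an item of high value to agent 2 after any $k$ removals, and she still envies agent 1. Hence $|A\cap T|\le k$, and (3) gives $v^S(A)\le k\varepsilon+m\varepsilon^2$. After any $k$ removals, $B$ is still worth more than $(k+1)\varepsilon$ to agent 1. This contradicts EF$k$.

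*MMS lower bound.* Suppose the mechanism is ex-post $\alpha$-MMS with $\alpha>1/\lfloor m/2\rfloor$. At $(u,u)$ both shares are at least $\lfloor m/2\rfloor\varepsilon$, so $|A|,|B|\ge2$.

Now consider $(v^S,w^T)$. An agent with two high items has a share above $1/2$, which her bundle cannot approximate. So $|A\cap T|\le1$ and $|B\cap S|\le1$. Both shares exceed $\varepsilon$, so neither agent holds only low items. Thus $A\setminus S$ and $B\setminus T$ are nonempty, and (3) yields $|A\setminus S|=|B\cap S|=1$.

Agent 1 therefore has one high item and $|B|$ middle items. Separating the high item from the rest shows that $\mu_1\ge|B|\varepsilon\ge\lfloor m/2\rfloor\varepsilon$. But $v^S(A)\le\varepsilon+m\varepsilon^2<\alpha\mu_1$, a contradiction.

*Mechanisms.* If $m\le4k$, fix a partition $E=E_1\cup E_2$ with $|E_i|\le2k$. Agent $i$ takes her $\min\{k,|E_i|\}$ best goods in $E_i$, and the rest of $E_i$ goes to the other agent. This is strategyproof. Each agent values her picks at least as much as the goods she leaves, and the other bundle contains at most $k$ further goods. So the outcome is EF$k$.

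For MMS we use the mechanism of Amanatidis et al. (2016): agent 1 takes her best good and agent 2 takes the rest. Every bipartition has a part with at most $\lfloor m/2\rfloor$ goods, so agent 1 gets at least $\mu_1/\lfloor m/2\rfloor$. Agent 2 receives an entire part of her maximin partition.

*Chores.* From a mechanism for chores, form a mechanism for goods by negating the reports and exchanging the two bundles, as in Li et al. (2025). This operation is invertible and preserves EF$k$. It adds the constant $v_i(E)$ to agent $i$'s true value in every outcome, which multiplies $\varphi_\gamma$ by a positive constant. It therefore preserves $\Gamma$-SP and deterministic strategyproofness. $\square$

Theorem 3.1 has consequences for more agents and for finite domains. Call a mechanism for goods *non-wasteful* if it never gives a good to an agent who reports zero for it while another agent reports a positive value.

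**Corollary 3.5.** *Let $k\ge1$ and $m>4k$.*

1. *For any $n\ge2$ and additive valuations with item values in $[0,1)$, no non-wasteful SPRA mechanism is ex-post EF$k$.*
2. *For some finite $r$, there is a domain of $r$-restricted additive chores with two agents on which no SPRA mechanism is ex-post EF$k$.*

We next show that one cannot ask for more than SPRA on restricted additive chores. The proof applies an averaging argument to the profiles of Sun and Chen (2024, Theorem 3.2).

**Theorem 3.6.** *Let $\varphi$ be continuous and not concave on $(-\infty,0]$. There is a domain of restricted additive chores, with two agents and equal inherent values, on which no mechanism is strategyproof for $\varphi$, ex-post PO and ex-post EQ1.*

## 4 A randomized mechanism for indivisible chores

In this section, valuations are restricted additive. $\mathsf{RandChore}$ gives each chore with a zero report to a random agent who reports zero. It sorts the remaining chores by cost and deals them in round-robin order, using one random permutation of the agents.

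**Proposition 4.1.** *$\mathsf{RandChore}$ is not strategyproof for any strictly concave $\varphi$, even with two agents and four chores.*

**Proof.** Let $c(e_j)=j$ for $j=1,\dots,4$. Every chore is costly to both agents, except that $v_1(e_2)=0$. If agent 1 is truthful, her costly chores are $\{e_1,e_4\}$ or $\{e_3\}$, so her cost is 5 or 3 with equal probability. If she reports $e_2$ as costly, she receives $\{e_1,e_3\}$ or $\{e_2,e_4\}$. Her true cost is then 4 in both cases. $\square$

The remedy is to deal the costliest chores first and to draw a new permutation in every round. Given a set $R$ of items with positive weights $\omega$, the *block lottery* on $R$ is as follows. List $R$ by nonincreasing weight, breaking ties by index. Append dummy items of weight zero until the length is a multiple of $n$, and cut the list into consecutive blocks of $n$ items. Match each block to the agents by a uniformly random bijection, independently across blocks.

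Let $X_i(R)$ be the set of real items matched to agent $i$, and let $y_i$ be the weight of her item in the first block ($y_i=0$ if $R=\emptyset$). Her item in any later block weighs no more than agent $j$'s item in the preceding block. Hence in every outcome,
$$\omega(X_i(R))-y_i\le\omega(X_j(R))\qquad\text{for all }i,j.\tag{4}$$

**Algorithm 1: $\mathsf{BlockChore}$**

1. Collect the reports, and let $R$ be the set of chores for which nobody reports zero.
2. Give each chore outside $R$ to a uniformly random agent who reports zero for it.
3. Run the block lottery on $R$ with weights $c$, and give $X_i(R)$ to agent $i$.

**Theorem 4.2.** *For any number of agents with restricted additive chores, $\mathsf{BlockChore}$ is SPRA and GSPIE, and it has the following guarantees.*

- *Fairness: ex-ante EF, PROP and EQ, and ex-post EF1, PROP1 and EQ1.*
- *Efficiency: ex-ante PO, UWM and EWM, and ex-post PO, UWM and a 2-approximation of EWM.*

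A misreport can change $R$ in two ways. An agent can remove a chore from $R$ by taking it herself, or insert a chore that costs her nothing and thereby shift the block boundaries. The next lemma shows that no combination of the two helps.

**Lemma 4.3.** *Let $R,R'$ be sets of items with a common weight function $\omega$, and let $\psi$ be nondecreasing and convex on $[0,\infty)$. Then*
$$\mathbb E\,\psi\big(\omega(X_i(R))\big)\ \le\ \mathbb E\,\psi\big(\omega(R\setminus R')+\omega(X_i(R')\cap R)\big).$$

**Proof.** Put $C=R\cap R'$.

*Step 1: removing items.* Pad the sorted weight lists of $R$ and $C$ with zeros to a common length divisible by $n$. At each position, the entry for $R$ is at least the entry for $C$, and these differences sum to $\omega(R\setminus C)$. Give agent $i$ the same random positions in both lotteries. Under this coupling,
$$\omega(X_i(R))\le\omega(R\setminus R')+\omega(X_i(C)).$$
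As $\psi$ is nondecreasing, it remains to prove that for every convex $\chi$ on $[0,\infty)$,
$$\mathbb E\,\chi\big(\omega(X_i(C))\big)\le\mathbb E\,\chi\big(\omega(X_i(R')\cap C)\big).\tag{5}$$

*Step 2: inserting items.* A *grouping* cuts the sorted weight list of $C$ into consecutive nonempty groups of at most $n$ entries. Its *random sum* is obtained by padding each group with zeros to length $n$, drawing one uniform entry from each group independently, and adding the draws.

The blocks of $R'$ induce a grouping whose random sum is distributed as $\omega(X_i(R')\cap C)$. The *full* grouping, in which every group but the last has $n$ entries, gives $\omega(X_i(C))$. We show that the full grouping minimizes the expectation of $\chi$.

Any other grouping has a group $H$ with $|H|<n$ that is followed by a group $H'$. Let $q=\min\{n-|H|,|H'|\}$, and move the first $q$ entries $x_1,\dots,x_q$ of $H'$ to $H$. The two padded groups change from
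$$(a_1,\dots,a_{n-q},0,\dots,0),\qquad(x_1,\dots,x_q,b_1,\dots,b_{n-q})$$
to
$$(a_1,\dots,a_{n-q},x_1,\dots,x_q),\qquad(b_1,\dots,b_{n-q},0,\dots,0).$$
We have $a_j\ge b_j$ for all $j$. Indeed, if $q=n-|H|$, the $a_j$ are the entries of $H$, which precede those of $H'$. If $q=|H'|$, all $b_j$ are zero.

Condition on the sum $z$ of the draws from the other groups. The old expectation of $\chi$ minus the new one equals
$$\frac1{n^2}\sum_{l=1}^q\sum_{j=1}^{n-q}\Big(\big[\chi(z+a_j+x_l)-\chi(z+a_j)\big]-\big[\chi(z+b_j+x_l)-\chi(z+b_j)\big]\Big),$$
which is nonnegative by convexity. Delete $H'$ if it has become empty, and repeat. Each move lowers the sum of the group indices of all entries, so the process ends at the full grouping. This proves (5). $\square$

**Proposition 4.4.** *$\mathsf{BlockChore}$ is SPRA.*

**Proof.** Fix agent $i$, the other reports, and a nondecreasing concave $\varphi$. Let $R$ and $R'$ be the sets formed in Step 1 when she reports truthfully and when she misreports. Her truthful cost is $c(X_i(R))$.

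Every chore of $R$ is truly costly to her, and no other agent reports zero for it. Under the misreport she is therefore the only agent reporting zero on the chores of $R\setminus R'$, and she receives all of them. Her true cost is then at least $c(R\setminus R')+c(X_i(R')\cap R)$. Apply Lemma 4.3 with $\psi(t)=-\varphi(-t)$. $\square$

**Proposition 4.5.** *$\mathsf{BlockChore}$ is GSPIE and has the fairness and efficiency guarantees listed in Theorem 4.2.*

Propositions 4.4 and 4.5 prove Theorem 4.2. The mechanism runs in time $O(mn+m\log m)$. The proof of Proposition 4.4 uses concavity only on $(-\infty,0]$. By Theorem 3.6, $\mathsf{BlockChore}$ is thus strategyproof for every continuous nondecreasing utility function for which truthfulness, ex-post PO and ex-post EQ1 are compatible on all restricted additive domains.

## 5 A randomized mechanism for allocating mixed items

We now consider two agents with M-restricted additive valuations. Sun and Chen's mechanism for this setting, $\mathsf{RandMixed}$, is also manipulable in the instance of Proposition 4.1.

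Call an item *contested* if both agents report the same nonzero value for it. An agent *loses* a contested good if the other agent receives it, and loses a contested chore if she receives it herself. Our mechanism distributes the losses by the block lottery. Dealing the contested items themselves would fail, because giving a single good and a single chore to different agents violates EF1.

**Algorithm 2: $\mathsf{BlockMixed}$**

1. Collect the reports. Give each item with unequal reports to the agent who reports more.
2. Give each item with two zero reports to a uniformly random agent.
3. Let $R$ be the set of contested items, and let $\omega(e)$ be the absolute value of the common report.
4. Run the block lottery on $R$, and allocate $R$ so that agent $i$ loses exactly $X_i(R)$.

**Theorem 5.1.** *For two agents with M-restricted additive valuations, $\mathsf{BlockMixed}$ is SPRA. It is ex-ante EF, PROP, PO and UWM, and ex-post EF1, PROP1, PO and UWM.*

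We split the proof into two propositions.

**Proposition 5.2.** *$\mathsf{BlockMixed}$ is SPRA.*

**Proof.** Fix agent $i$ and the other agent's report $\hat v_j$. The weights $\omega(e)=|\hat v_j(e)|$ do not depend on agent $i$'s report. Put $M=\sum_e\max\{0,v_i(e)\}$. In any allocation her value is $M-\Lambda$, where $\Lambda$ is the sum of $|v_i(e)|$ over the positively valued items she misses and the negatively valued items she receives.

Let $R$ and $R'$ be the contested sets under truthful reporting and under a misreport. When truthful, she receives every uncontested item of positive value and avoids every uncontested item of negative value. Hence $\Lambda=\omega(X_i(R))$.

Now consider the misreport and an item $e\in R\setminus R'$. If $v_i(e)=\hat v_j(e)>0$, her report must be lower than $\hat v_j(e)$, so she misses $e$. If $v_i(e)=\hat v_j(e)<0$, her report must be higher, so she receives $e$. Each item of $X_i(R')\cap R$ also contributes its weight to $\Lambda$. Therefore
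$$\Lambda\ge\omega(R\setminus R')+\omega(X_i(R')\cap R).$$
Apply Lemma 4.3 with $\psi(t)=-\varphi(M-t)$. $\square$

**Proposition 5.3.** *$\mathsf{BlockMixed}$ has the fairness and efficiency guarantees listed in Theorem 5.1.*

## 6 Conclusions

Whether randomization helps under risk aversion depends on the domain. For restricted additive chores, all guarantees of $\mathsf{RandChore}$ can be kept without knowing the agents' risk attitudes. For two agents with general additive valuations, arbitrarily slight risk aversion of unknown degree brings the optimal EF$k$ guarantee, and the optimal MMS guarantee for goods, back to their deterministic values.

Three questions remain open. First, our lower bound uses the fact that one bundle determines the other. It does not cover mechanisms that discard items, or wasteful mechanisms for three or more agents. Second, it does not cover mechanisms that know or elicit the utility function $\varphi$. Third, EF1 is achievable for 1-restricted chores but not on some $r$-restricted domain, and we do not know the smallest such $r$.

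## Appendix

### A.1 For Section 3

#### A.1.1 Proof of Corollary 3.5

For part 1, fix the reports of agents $3,\dots,n$ at zero, and let agents 1 and 2 report values in $(0,1)$. A non-wasteful mechanism gives every good to agent 1 or agent 2, so Theorem 3.1 applies.

For part 2, view a two-agent mechanism for additive chores as a point in a product of simplices, with one simplex for each profile. This space is compact by Tychonoff's theorem. Each incentive inequality defines a closed subset. So does each requirement that an allocation violating EF$k$ at a given profile has probability zero there.

By Theorem 3.1 these closed sets have empty intersection, so finitely many of them already do. Those constraints involve finitely many valuations. Take the values they assign to each chore as its inherent values, adding further values so that every chore has the same number $r$. An SPRA and ex-post EF$k$ mechanism on this domain would satisfy all the selected constraints, which is impossible. $\square$

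#### A.1.2 Proof of Theorem 3.6

There are $c>0$ and an integer $q\ge1$ with
$$\eta:=\varphi(-(q-1)c)+\varphi(-(q+1)c)-2\varphi(-qc)>0.$$
Otherwise $\varphi$ would be concave on every grid $\{0,-c,-2c,\dots\}$, hence on the nonpositive rationals, and by continuity on $(-\infty,0]$.

Take $2q+2$ chores of inherent value $-c$, all costly to agent 2. Suppose agent 1 has value zero on exactly a pair $Z$ of chores. If she is truthful, PO assigns $Z$ to her and EQ1 splits the other $2q$ chores equally. Her utility is $\varphi(-qc)$.

If she reports every chore as costly, EQ1 gives her a random set $A_1$ of exactly $q+1$ chores, whose distribution does not depend on $Z$. For a uniformly random pair $Z$, the events $|A_1\cap Z|=0$ and $|A_1\cap Z|=2$ each have probability $\pi=\binom{q+1}2/\binom{2q+2}2>0$. Her expected utility from the misreport, averaged over $Z$, is therefore $\varphi(-qc)+\pi\eta$. So the misreport is profitable for some $Z$. $\square$

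### A.2 For Section 4

#### A.2.1 Proof of Proposition 4.5

The mechanism implements the same fractional allocation as $\mathsf{RandChore}$. The arguments for GSPIE and the ex-ante properties are thus those of Sun and Chen, which we recall briefly.

*Group incentives.* Fix a coalition $S$, the other reports, and a chore $e$. If a member has value zero for $e$, or an outsider reports zero, truthful reporting makes $e$ cost the coalition nothing. Otherwise its expected cost to the coalition is $|S|c(e)/n$ under truthful reports on $e$, and $c(e)$ under any other reports on $e$. So truthful reporting minimizes the coalition's total expected cost, which implies GSPIE.

*Efficiency and ex-ante fairness.* Every fractional allocation has total cost at least $c(R)$, and every outcome of the mechanism has total cost exactly $c(R)$. This gives UWM, and hence PO, both ex-ante and ex-post. Each agent's expected cost is $c(R)/n$, which gives ex-ante EQ and EWM. Her expected cost for any other agent's bundle is at least $c(R)/n$, which gives ex-ante EF and PROP.

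*Ex-post guarantees.* Write $X_i=X_i(R)$. Agent $i$'s cost is $c(X_i)$, and her cost for $A_j$ is at least $c(X_j)$. So (4) gives EQ1 and EF1. Averaging (4) over $j$ yields
$$c(X_i)-y_i\le c(R)/n\le -v_i(E)/n,$$
which gives PROP1. In every allocation, the largest cost is at least $c(R)/n$ and at least $y_i$. Hence $c(X_i)$ is at most twice the smallest achievable largest cost. $\square$

### A.3 For Section 5

#### A.3.1 Proof of Proposition 5.3

Every item goes to an agent who values it most. This gives UWM and PO, both ex-ante and ex-post.

Fix agent $i$, let $j$ be the other agent, and write $X_i=X_i(R)$. Agent $i$ values the uncontested items in $A_i$ nonnegatively and those in $A_j$ nonpositively. A contested item $e$ contributes $\omega(e)$ to $v_i(A_i)-v_i(A_j)$ if $j$ loses it, and $-\omega(e)$ if $i$ loses it. Hence
$$v_i(A_i)-v_i(A_j)\ge\omega(X_j)-\omega(X_i).$$
The right side has expectation zero, which gives ex-ante EF and PROP.

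By (4), the right side is at least $-y_i$ in every outcome. If $y_i=0$, agent $i$ has no envy. Otherwise, the item she loses in the first block is a good in $A_j$ or a chore in $A_i$, and its weight is $y_i$. Removing it ends her envy, which gives EF1. Finally, $v_i(A_i)\ge v_i(E)/2-y_i/2$, so adding that good or removing that chore gives PROP1. $\square$
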